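\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Ker}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of Consistency for Dirichlet Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the consistency theorem of Miller and Murray for Dirichlet Learning, a classifier that spreads labels with a density-dependent heat kernel. One application of the Cauchy--Schwarz inequality removes the normalization of their estimator and leaves a law of large numbers in $L^1$. The proof needs only one of their three assumptions and quotes no heat kernel estimate. It covers the full scaling range $nt^{d/2}\to\infty$ of their statement, whereas the original argument requires $nt^d\to\infty$, and it gives a better constant. Finally, we show by example that a restriction on the confidence level, implicit in the original proof, cannot be removed.
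\end{abstract}

\section{Introduction}\label{sec:intro}

When labels are costly and inputs are plentiful, it is natural to let the distribution of the inputs decide how far the influence of each label should reach. Dirichlet Learning, introduced by \citet{mm} as the basis of an active learning method, does this by diffusing every observed label through the data and assigning each point to the class from which it receives the most. The basic statistical guarantee for such a rule is consistency: as labels accumulate and the diffusion time shrinks, its error should approach the Bayes error.

The adaptivity of the kernel is what makes this guarantee awkward to prove. The kernel has no explicit formula, it is not a rescaling of one fixed function, and the diffusion degenerates where the density is small. This leads to the question
\begin{center}
\fbox{\begin{tabular}{c}
\textit{How little do we need to know about the heat kernel}\\
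\textit{in order to prove that Dirichlet Learning is consistent?}
\end{tabular}}
\end{center}
We show that a bound on its total mass is enough.

\subsection{Setup and main contributions}\label{sec:setup}

Let $\X\subset\R^d$ be open and bounded. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)\in\X\times\{0,1\}$ be independent and identically distributed, where $X$ has density $\rho$, and let $\eta(x)=\E[Y\mid X=x]$ be the \emph{trend function}. A label observed at $z$ is propagated by the heat kernel $\Ker_t(z,\cdot)=e^{t\Delta_\rho}\delta_z$, where
\[
\Delta_\rho u=\frac1\rho\operatorname{div}(\rho^2\nabla u)=\rho\Delta u+2\nabla\rho\cdot\nabla u .
\]
The Dirichlet Learning classifier and its estimated trend function are
\begin{equation}\label{eq:estimators}
\hat y(x)=\mathbf 1\Big\{\sum_{i=1}^n(2Y_i-1)\Ker_t(X_i,x)\ge0\Big\},
\qquad
\hat\eta(x)=\frac{\sum_{i=1}^nY_i\Ker_t(X_i,x)}{n\,\E[\Ker_t(X,x)]},
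\end{equation}
and the quantity to be controlled is
\[
J_n=\int_\X|\hat\eta(x)-\eta(x)|\,\rho(x)\,dx .
\]
\citet[Section 6.4]{mm} work under three assumptions, the last two for $0<t\le1$:
\begin{enumerate}[label=(\Alph*),nosep]
\item $\eta$ is uniformly continuous;
\item $\sup_x\|\Ker_t(\cdot,x)\|_{L^p(\rho)}\le t^{-d/2}$ for some $p\ge2$;
\item $\sup_z\int_\X\Ker_t(z,x)\,dx\le\theta<\infty$.
\end{enumerate}
Their theorem\footnote{This is the one result of that paper stated as a theorem. Its propositions on cluster exploration are independent of it and are not treated here. All comparisons refer to the November 2023 arXiv version; we have not consulted the text of the 2026 journal version.} asserts that if $t\to0$ and $nt^{d/2}\to\infty$, then
\begin{equation}\label{eq:claim}
J_n\le\Xi(\theta)\sqrt{\frac{\ln(1/\delta)}{n}}\qquad\text{with probability greater than }1-\delta .
\end{equation}
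As their proof makes clear, this is an exponential bound at a fixed accuracy: for each $\epsilon>0$ and all sufficiently large $n$, one has $\Prob(J_n>\epsilon)\le e^{-n\epsilon^2/\Xi(\theta)^2}$. We prove the theorem in this sense. Read instead with $\delta$ fixed as $n\to\infty$, the inequality \eqref{eq:claim} is false.

Our contributions are the following.
\begin{enumerate}[label=\textbf{\arabic*})]
\item \textbf{A simpler argument with fewer hypotheses.}

The original proof analyzes the ratio $\hat\eta(x)$ point by point. We bound its denominator from below once, uniformly in $x$ and $t$, and then deal only with an average of independent functions in $L^1$. Assumptions (A) and (B) drop out, and $\Xi(\theta)$ improves from $\sqrt{32}\,\theta$ to $2\theta$.

\item \textbf{The full scaling range.}

The original proof concludes under $nt^d\to\infty$. A comparison with a single Gaussian gives the stated range $nt^{d/2}\to\infty$.

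\item \textbf{The exact range of confidence levels.}

For every $c>0$ and all large $n$, we prove \eqref{eq:claim} for all $\delta\le e^{-cn}$. Example~\ref{ex:sharp} shows that, even under (A)--(C), it can fail for any prescribed sequence $\delta_n\le1/2$ with $\ln(1/\delta_n)=o(n)$.
\end{enumerate}

\subsection{Previous Work}

\subsubsection{Kernel decision rules}

For translation-invariant kernels, \citet{dw} proved $L^1$ consistency of kernel regression when the inputs have a density, and \citet{dk} obtained distribution-free exponential bounds. The closest argument to ours is that of \citet{mm}, which follows the pattern of \citet[Theorem 10.1]{dgl}. We keep two of its features: the mean of the estimator is separated from its fluctuation, and concentration comes from the inequality of \citet{mcd}. The use of that inequality for $L^1$ errors goes back to \citet{dev}. Passing from regression to $L^1$ density estimation, and truncating to prove a weak law of large numbers, are also classical devices.

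\subsubsection{Heat kernels in small time}

\citet{bgk} estimate densities with the kernel of a variable-coefficient diffusion, and analyze the one-dimensional estimator through its small-time Gaussian asymptotics. \citet{cgkpp} develop kernel density estimation on manifolds and metric spaces with Gaussian heat kernel bounds. Total variation bounds between a diffusion and its frozen-coefficient Gaussian are studied by \citet{bpp}, under global ellipticity and smoothness hypotheses. The comparison in Lemma~\ref{lem:heat} is the first step of Levi's parametrix method \citep[see][Chapter 1]{friedman}. Since we measure the error in $L^1$, no further step of that method is needed.

\subsection{Summary of Notation}

Spatial integrals are over $\X$ with respect to Lebesgue measure unless otherwise indicated, $\|\cdot\|_1$ is the corresponding \emph{unweighted} norm, and $|\X|$ is the volume of $\X$. We write $a_+=\max(a,0)$. The diffusion time $t=t_n$ is a deterministic sequence in $(0,1]$, and we suppress its index.

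\section{Heat kernel propagation operators}\label{sec:prop}

We take $\rho\in C^1(\X)$, as in the standing assumption (S) of \citet{mm}, and $\rho>0$ on $\X$, so that $\Delta_\rho$ is defined. We do not require $\rho$ to be bounded above or away from zero, nor $\X$ to be smooth or connected. In particular, if $\rho$ has zeros one may replace $\X$ by $\{\rho>0\}$.

Miller and Murray leave the boundary condition open in their theorem, and use the Neumann condition wherever they specify one. We adopt it, and discuss other choices in Remark~\ref{rem:bc}. Thus $\Delta_\rho$ is the self-adjoint operator in $L^2(\rho)$ associated with the energy $\int\rho^2|\nabla u|^2$ on its maximal domain. The domain of $\Delta_\rho$ contains $C_c^\infty(\X)$, and
\[
P_tf(x):=e^{t\Delta_\rho}f(x)=\int f(z)\Ker_t(z,x)\,dz .
\]
We use only the basic properties of a heat kernel \citep[see][]{davies,grig}. It is nonnegative and jointly continuous on $(0,\infty)\times\X\times\X$, and it satisfies
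\begin{equation}\label{eq:basic}
\int\Ker_t(z,x)\,dz=1,\qquad
\frac{\Ker_t(z,x)}{\rho(z)}=\frac{\Ker_t(x,z)}{\rho(x)},\qquad
\int\Ker_t(z,x)\Ker_t(x,y)\,dx=\Ker_{2t}(z,y).
\end{equation}
These identities say that constants are stationary, that $P_t$ is self-adjoint, and that $P_tP_t=P_{2t}$. Our one quantitative hypothesis is (C).

\begin{assumption}\label{ass:mass}
The mass $h_t(z):=\int\Ker_t(z,x)\,dx$ satisfies $h_t(z)\le\theta$ for all $z\in\X$ and $0<t\le1$.
\end{assumption}

By Fubini's theorem, this gives
\begin{equation}\label{eq:L1}
\|P_tf\|_1\le\theta\|f\|_1\qquad(0<t\le1).
\end{equation}

\begin{example}[Running example: uniform data on an interval]\label{ex:interval}
Let $\X=(0,\pi)$ and $\rho=1/\pi$. Then
\[
\Ker_t(z,x)=\frac1\pi\sum_{k\in\mathbb Z}e^{-k^2t/\pi}\cos kz\cos kx ,
\]
so Assumption~\ref{ass:mass} holds with $\theta=1$. Condition (B) holds with $p=2$, because for $t\le1$
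\[
\|\Ker_t(\cdot,x)\|_{L^2(\rho)}^2=\frac{\Ker_{2t}(x,x)}{\pi}\le\frac1{\pi^2}\sum_{k\in\mathbb Z}e^{-2k^2t/\pi}\le\frac1{\pi^2}\Big(1+\frac{\pi}{\sqrt{2t}}\Big)\le\frac1t .
\]
\end{example}

The next lemma says that the initial condition is attained in $L^1$, and that little of the mass propagated from a point lies at heights much larger than $t^{-d/2}$. Both parts come from Duhamel's formula.

\begin{lemma}\label{lem:heat}
Under Assumption~\ref{ass:mass}, the following hold as $t\to0$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\|P_tf-f\|_1\to0$ for each $f\in L^1(\X)$.
\item $\|(\Ker_t(z,\cdot)-M)_+\|_1\to0$ for each $z\in\X$, provided that $Mt^{d/2}\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_s(x)$ be smooth on $[r,t]\times\X$ and vanish for $x$ outside a compact subset of $\X$. Integrating the identity $\frac{d}{ds}P_{t-s}g_s=P_{t-s}(\partial_s-\Delta_\rho)g_s$, which holds in $L^2(\rho)$, and applying \eqref{eq:L1} gives
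\begin{equation}\label{eq:duhamel}
\|P_{t-r}g_r-g_t\|_1\le\theta\int_r^t\|(\Delta_\rho-\partial_s)g_s\|_1\,ds .
\end{equation}

(i) For $f\in C_c^\infty(\X)$, the choice $g_s=f$, $r=0$ gives $\|P_tf-f\|_1\le\theta t\|\Delta_\rho f\|_1$. Such $f$ are dense in $L^1$, so \eqref{eq:L1} gives the general case.

(ii) The Gaussian $\gamma_s(x)=(4\pi\rho(z)s)^{-d/2}e^{-|x-z|^2/(4\rho(z)s)}$ solves $\partial_s\gamma_s=\rho(z)\Delta\gamma_s$. Take $g_s=\chi\gamma_s$, where $0\le\chi\le1$ is smooth, $\chi(z)=1$, and $\chi$ is supported in a closed ball about $z$ inside $\X$. Then
\[
(\Delta_\rho-\partial_s)g_s=\chi\,(\rho-\rho(z))\,\Delta\gamma_s+2\nabla(\rho\chi)\cdot\nabla\gamma_s+(\Delta_\rho\chi)\,\gamma_s .
\]
Since $\rho$ is $C^1$, this is bounded in absolute value by $C_z(|x-z||\Delta\gamma_s|+|\nabla\gamma_s|+\gamma_s)$, whose integral over $\R^d$ is $O(s^{-1/2})$ by the substitution $x=z+\sqrt s\,u$. So the right side of \eqref{eq:duhamel} is $O(\sqrt t)$, uniformly in $r$. As $r\to0$, continuity of the kernel gives $P_{t-r}g_r(x)\to\Ker_t(z,x)$ for every $x$, and Fatou's lemma yields $\|\Ker_t(z,\cdot)-g_t\|_1=O(\sqrt t)$. Eventually $g_t\le(4\pi\rho(z)t)^{-d/2}\le M$, and then $(\Ker_t(z,\cdot)-M)_+\le|\Ker_t(z,\cdot)-g_t|$.
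\end{proof}

\section{Theory}\label{sec:theory}

\subsection{Summary of results and discussion}

Theorem~\ref{thm:main} gives \eqref{eq:claim}, and Corollary~\ref{cor:risk} gives the same bound for the classification error. Before stating them we indicate where the simplification comes from.

In the original proof the denominator $\E[\Ker_t(X,x)]$ is carried through the bias, variance and concentration estimates. The bias is split into near and far contributions using (A), and the variance is bounded using H\"older's inequality and (B). These steps rely on two small-time limits, the decay of the normalized kernel away from $x$ and the convergence $\E[\Ker_t(X,x)]/\rho(x)\to1$. Both limits are stated for each $x$ and then used uniformly in $x$, which calls for further heat kernel analysis.

We need neither uniform limit. By self-adjointness, an \emph{upper} bound on the mass that a point sends out is also a \emph{lower} bound on what it receives, so Assumption~\ref{ass:mass} already controls the denominator. The bias then vanishes by Lemma~\ref{lem:heat}(i), for any measurable $\eta$. Lemma~\ref{lem:heat}(ii) serves only to go beyond the scaling and hypotheses of the original argument (Remark~\ref{rem:short}).

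\subsection{Consistency of the classifier}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:mass} hold, and suppose that $t\to0$ and $nt^{d/2}\to\infty$ as $n\to\infty$. Then $\E J_n\to0$, and whenever $t\le1/2$,
\begin{equation}\label{eq:conc}
\Prob(J_n>\E J_n+u)\le e^{-nu^2/(2\theta^2)}\qquad\text{for all }u>0 .
\end{equation}
Consequently, for every $c>0$ there is an $n_0$ such that, for all $n\ge n_0$ and all $0<\delta\le e^{-cn}$,
\begin{equation}\label{eq:main}
\int_\X|\hat\eta(x)-\eta(x)|\,\rho(x)\,dx\le2\theta\sqrt{\frac{\ln(1/\delta)}{n}}
\end{equation}
with probability greater than $1-\delta$. In particular, $\Prob(J_n>\epsilon)\le e^{-n\epsilon^2/(4\theta^2)}$ for each $\epsilon>0$ and all sufficiently large $n$.
\end{thm}

Let $\mathcal E(\hat y)$ be the probability that $\hat y(X)\ne Y$ given the sample, and let $\mathcal E^*$ be the error of the Bayes rule $y^*=\mathbf 1\{\eta\ge1/2\}$.

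\begin{corollary}\label{cor:risk}
Under the same hypotheses, $\Prob(\mathcal E(\hat y)-\mathcal E^*>\epsilon)\le e^{-n\epsilon^2/(4\theta^2)}$ for each $\epsilon>0$ and all sufficiently large $n$. Hence $\mathcal E(\hat y)\to\mathcal E^*$ almost surely.
\end{corollary}

\begin{example}[Running example, continued: the restriction on $\delta$ is necessary]\label{ex:sharp}
In Example~\ref{ex:interval} let $\eta(x)=(1+\cos x)/2$, so that (A)--(C) all hold. Let $\delta_n\le1/2$ be any sequence, possibly constant, for which $r_n:=\sqrt{\ln(1/\delta_n)/n}\to0$, and choose $t=\sqrt{r_n}$. Then $t\to0$ and $t\ge(\ln2/n)^{1/4}$, so even $nt\to\infty$. Testing against $\cos x$ gives
\[
J_n\ge\int_0^\pi(\eta-\hat\eta)\,\rho\cos x\,dx=\frac14-\frac{e^{-t/\pi}}{n}\sum_{i=1}^nY_i\cos X_i .
\]
The right side has mean $(1-e^{-t/\pi})/4\sim t/(4\pi)$ and standard deviation at most $n^{-1/2}=o(t)$. By Chebyshev's inequality, $J_n\ge\sqrt{r_n}/(8\pi)$ with probability tending to one. Thus $\Prob(J_n\le\Xi r_n)\to0$ for every constant $\Xi$, and \eqref{eq:claim} fails for $\delta=\delta_n$.
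\end{example}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $\hat\eta=F_n/P_t\rho$, where $F_n=\frac1n\sum_{i=1}^nY_i\Ker_t(X_i,\cdot)$.

\medskip\noindent\textbf{Part 1: The denominator.}
By the Cauchy--Schwarz inequality and the first two identities in \eqref{eq:basic},
\[
1=\Big(\int\Ker_t(z,x)\,dz\Big)^2\le\int\Ker_t(z,x)\rho(z)\,dz\int\frac{\Ker_t(z,x)}{\rho(z)}\,dz=P_t\rho(x)\,\frac{h_t(x)}{\rho(x)} .
\]
That is,
\begin{equation}\label{eq:key}
\frac{\rho}{P_t\rho}\le h_t\le\theta .
\end{equation}
Therefore $J_n\le\theta\|F_n-\eta P_t\rho\|_1\le\theta\|F_n-\eta\rho\|_1+\theta\|\rho-P_t\rho\|_1$. By Lemma~\ref{lem:heat}(i), the claim $\E J_n\to0$ will follow from
\begin{equation}\label{eq:lln}
\E\|F_n-\eta\rho\|_1\to0 .
\end{equation}

\medskip\noindent\textbf{Part 2: The law of large numbers.}
By Lemma~\ref{lem:heat}(i), $\E F_n=P_t(\eta\rho)\to\eta\rho$ in $L^1$. Put $M=\sqrt{nt^{-d/2}}$, so that $M/n\to0$ and $Mt^{d/2}\to\infty$, and split $\Ker_t=\min(\Ker_t,M)+(\Ker_t-M)_+$. The variable $Y\min(\Ker_t(X,x),M)$ has second moment at most $MP_t\rho(x)$, so
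\[
\E|F_n(x)-\E F_n(x)|\le\sqrt{\frac{MP_t\rho(x)}{n}}+2\,\E(\Ker_t(X,x)-M)_+ .
\]
Integrating in $x$ and using $\|P_t\rho\|_1\le\theta$, we obtain
\[
\E\|F_n-\E F_n\|_1\le\sqrt{\frac{\theta|\X|M}{n}}+2\,\E\|(\Ker_t(X,\cdot)-M)_+\|_1 .
\]
The last norm is at most $\theta$ and tends to zero for each value of $X$ by Lemma~\ref{lem:heat}(ii). Bounded convergence proves \eqref{eq:lln}.

\medskip\noindent\textbf{Part 3: Concentration.}
The inequality of \citet{mcd} states that if a function $J$ of $n$ independent variables changes by at most $b$ when any one of them is changed, then $\Prob(J>\E J+u)\le e^{-2u^2/(nb^2)}$. By \eqref{eq:key} and the third identity in \eqref{eq:basic}, changing one pair $(X_i,Y_i)$ changes $J_n$ by at most
\[
\frac2n\sup_z\int\Ker_t(z,x)\frac{\rho(x)}{P_t\rho(x)}\,dx\le\frac2n\sup_z\int\Ker_t(z,x)h_t(x)\,dx=\frac2n\sup_zh_{2t}(z)\le\frac{2\theta}{n}
\]
when $t\le1/2$. This proves \eqref{eq:conc}.

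Finally, choose $n_0$ so that $t\le1/2$ and $\E J_n\le\theta\sqrt c/2$ for $n\ge n_0$. If $\delta\le e^{-cn}$, then $r:=\sqrt{\ln(1/\delta)/n}\ge\sqrt c$, and \eqref{eq:conc} with $u=3\theta r/2$ gives $\Prob(J_n>2\theta r)\le\delta^{9/8}<\delta$. This is \eqref{eq:main}, and the last assertion is the case $c=\epsilon^2/(4\theta^2)$, $\delta=e^{-cn}$.
\end{proof}

\begin{remark}\label{rem:short}
In the setting reached by the original proof, namely (B) and $nt^d\to\infty$, both Lemma~\ref{lem:heat}(ii) and the truncation can be omitted. They are replaced by the single line
\[
\E|F_n(x)-\E F_n(x)|\le n^{-1/2}\|\Ker_t(\cdot,x)\|_{L^2(\rho)}\le(nt^d)^{-1/2}.
\]
\end{remark}

\subsubsection{Proof of Corollary~\ref{cor:risk}}

The denominator in \eqref{eq:estimators} is deterministic, so $\hat y$ need not coincide with $\mathbf 1\{\hat\eta\ge1/2\}$. We therefore compare the two classes directly.

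\begin{proof}
Let $D_n=\frac1n\sum_{i=1}^n(2Y_i-1)\Ker_t(X_i,\cdot)$ and $D=(2\eta-1)\rho$, so that $\hat y=\mathbf 1\{D_n\ge0\}$ and $y^*=\mathbf 1\{D\ge0\}$. Where the two rules disagree, $|D|\le|D_n-D|$. Hence
\[
\mathcal E(\hat y)-\mathcal E^*=\int_{\{\hat y\ne y^*\}}|D|\,dx\le\|D_n-D\|_1 .
\]
The mean of the right side tends to zero, by \eqref{eq:lln} for the labels $Y_i$ and $1-Y_i$. Changing one pair changes it by at most $2\theta/n$, so the tail bound follows as in Part 3. The Borel--Cantelli lemma gives almost sure convergence.
\end{proof}

\begin{remark}[Other boundary conditions]\label{rem:bc}
The Neumann condition enters only through the identity $\int\Ker_t(z,x)\,dz=1$, which was used only to prove \eqref{eq:key}. So Lemma~\ref{lem:heat}, the limit \eqref{eq:lln} and Corollary~\ref{cor:risk} hold unchanged for Dirichlet and Robin conditions. For such conditions, any bound $\rho\le CP_t\rho$ valid for small $t$ can take the place of \eqref{eq:key}. The bounded differences become $2C\theta/n$, and Theorem~\ref{thm:main} holds for large $n$ with $C\theta$ in place of $\theta$. The original proof uses exactly this bound, with $C=2$, so every kernel to which it applies is covered here.
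\end{remark}

\end{document}
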